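\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{informal}[theorem]{Informal Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Te}{\mathcal{T}^{\varepsilon}}

\title{Exactly Strategyproof Tournament Rules for Bradley--Terry Priors\\ and Large Uncertain Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tournament rule selects a winner from the results of a round robin among $n$ teams. It is Condorcet-consistent if an undefeated team always wins. Every such rule can be manipulated by two teams who fix their match, and prior work therefore bounds the gain from manipulation. Ding and Weinberg~\cite{DW21} found the optimal bound for pairs when matches are independent and each is won with probability at most $1/2+\varepsilon$. It is positive for every $\varepsilon>0$.

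We show that with independent matches, and manipulations chosen in advance, the gain can often be made \emph{exactly zero for coalitions of every size}, even if they may also throw matches to outsiders. First, for every $n$ and every known Bradley--Terry prior, we give a monotone, Condorcet-consistent rule with this property. Without the claim of monotonicity, the result extends to all elimination-by-aspects priors. For three teams, zero gain is possible exactly when the prior is moderately transitive.

Second, a large tournament needs neither transitivity nor a designer who knows the prior. If $1/2-\varepsilon\ge 2400\ln n/n$, a single monotone, Condorcet-consistent rule, which asks each team to forecast its own matches, gives zero gain at every such prior, even to coalitions who lie. Forecasts cannot be dispensed with, and the order $\ln n/n$ is optimal. For a known prior, and coalitions who only fix their internal matches, the threshold is $(1+o(1))\ln n/n$.
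\end{abstract}

\section{Introduction}
After $n$ teams have each played one another, a tournament rule names a (possibly random) champion. Two requirements are natural. An undefeated team should be champion, in which case the rule is \emph{Condorcet-consistent}. And no set of teams should improve the chance that one of them is champion by fixing the matches among themselves. A rule which achieves this for all sets of at most $k$ teams is \emph{$k$-Strongly Non-Manipulable} ($k$-SNM).

The two requirements conflict already for $k=2$~\cite{APT09,AK10}. Later work keeps the first and relaxes the second. The best possible bound on the gain of a pair is $1/3$~\cite{SSW17}, and a gain of at most $2/3$ can be ensured for coalitions of all sizes~\cite{SWZZ20}. These bounds treat manipulators who know every other result. Ding and Weinberg~\cite{DW21} instead give the teams a common prior, under which matches are independent and each side wins with probability at most $1/2+\varepsilon$. They prove that the optimal bound for pairs becomes $\varepsilon/3+2\varepsilon^2/3$.

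This may suggest that uncertainty softens the conflict without ever resolving it. But the lower bound of~\cite{DW21} comes from three teams, each a favorite against the next, and their rules make no use of the prior. We ask whether a rule which does use the teams' beliefs can remove the incentive to manipulate altogether.

\subsection{Our Results: Exact Strategyproofness}
Call a rule \emph{collusion-proof} at a prior if no coalition, of any size, gains by deciding in advance to fix its internal matches and to throw matches to outsiders (Definition~\ref{def:cp}). Our first result covers the standard model of paired comparisons. In a \emph{Bradley--Terry} prior~\cite{BT52}, team $i$ has a strength $s_i$ and beats $j$ with probability $s_i/(s_i+s_j)$. \emph{Elimination-by-aspects} priors~\cite{Res61,Tve72} generalize this to teams with several, possibly shared, skills.

\begin{informal}[See Theorems~\ref{thm:split},~\ref{thm:BT}]
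For every $n$ and every elimination-by-aspects prior, some Condorcet-consistent rule (depending on the prior) is collusion-proof. For Bradley--Terry priors, the rule can also be made monotone and top-cycle-consistent.
\end{informal}

The Bradley--Terry rule is short. One team sits out, chosen with probability proportional to $1/s_j$, and the rule is applied recursively to the others to get a provisional champion. If the team which sat out beat that champion, it may \emph{appeal}. It takes the title if it wins a fresh recursive run in which the provisional champion sits out instead.

Some condition on the prior is needed. For three teams, our construction covers every prior at which the goal is achievable.

\begin{informal}[See Theorem~\ref{thm:three}, Proposition~\ref{prop:threesplit}]
For three teams, a Condorcet-consistent collusion-proof rule exists if and only if the prior satisfies moderate stochastic transitivity.
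\end{informal}

These results ask the designer to know the prior. Our next result does not. It applies to the whole class of priors studied in~\cite{DW21}, provided there are enough teams. Each team announces its chance of winning each of its matches, and a coalition may coordinate its announcements with its other manipulations.

\begin{informal}[See Theorems~\ref{thm:forecast},~\ref{thm:sharp}, Proposition~\ref{prop:needforecast}]
If $1/2-\varepsilon\ge2400\ln n/n$, then one monotone, Condorcet-consistent rule with forecasts is collusion-proof at every independent prior with match probabilities in $[1/2-\varepsilon,1/2+\varepsilon]$. Without forecasts this is impossible for all $\varepsilon>0$ and $n\ge3$. If the prior is known and coalitions only fix internal matches, the threshold for zero gain at all such priors is $1/2-\varepsilon=(1+o(1))\ln n/n$.
\end{informal}

Two limits of these results should be kept in mind. First, manipulations are chosen before results are seen, as in the formal model of~\cite{DW21}. Their upper bounds also cover manipulations chosen during play, and ours do not. (Against teams who see all other results first, the deterministic impossibility applies.) Second, the rule with forecasts is an existence result. We do not claim it is efficiently computable, and each team's overall chance under it is within $1/(8n)$ of $1/n$. For large $n$ and fixed $\varepsilon$ it is easy to make gains \emph{small}, and the content of the theorem is that they vanish.

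\subsection{Technical Highlights}
We do not analyze coalitions directly. Instead we give each honest team a winning probability that it keeps \emph{whatever happens in the matches it does not play}. If these guarantees sum to one, a coalition has nothing to take from the teams outside it.

One way to preserve guarantees is to let the two teams in a match bet on it at fair odds, with winning probability as the currency. The stake may depend on all other matches. The difficulty is solvency: an undefeated team must collect everything, and yet no team may ever owe more than it has. Appeals are fair bets which are solvent by construction.

For general priors we start from a linear rule, add bets which decay geometrically with a team's number of losses, and remove the remaining error by a contraction argument. False forecasts can make the teams' beliefs inconsistent. We turn each disagreement into a bet which both sides consider favorable, and show that this surplus pays for the inconsistency.

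\subsection{Further Related Work}
The closest work is~\cite{DW21}, from which we take the model and the recursive view of tournament rules. In the deterministic model, coalitions of three or more are studied in~\cite{SWZZ20,DiW22,MSS24}, and partially transferable utility and multiplicative gains in~\cite{PSX24,DLW26}. Teams with few losses play a special role in the rules of~\cite{MSS24,DLW26}, as they do in Section~\ref{sec:large}. Our lower bound uses a noisy version of the superman--kryptonite tournament of~\cite{SSW17}. None of these works obtains zero gain together with Condorcet-consistency for nonuniform priors.

Proving collusion-proofness through individual guarantees which exhaust the surplus is an idea from mechanism design with money~\cite{Saf18,CLRT}. The telescoping sum in Lemma~\ref{lem:absorb} is in the spirit of the budget balancing in~\cite{AS13}. Transfers in those settings are unrestricted. Here they are probabilities, and are completely determined whenever a team is undefeated. Splitting a set of alternatives by a random aspect is Tversky's choice procedure~\cite{Tve72}; the appeals are what we add to it.

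\subsection{Roadmap}
Section~\ref{sec:prelim} contains definitions, and Section~\ref{sec:framework} develops guarantees. Section~\ref{sec:three} settles three teams as a warmup. Section~\ref{sec:appeals} analyzes rules with appeals, and Section~\ref{sec:large} treats large tournaments. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}
\subsection{Tournaments and Rules}
A \emph{tournament} $T$ on $[n]$ specifies the winner of each match. We write $x_{ij}=1$ if $i$ beats $j$, and $x_{ij}=0$ otherwise. $T_{-k}$ is the tournament with team $k$ deleted. Team $j$ has $d_j$ losses, of which $d_{j\setminus k}$ are to teams other than $k$. For any $d$, at most $2d+1$ teams have at most $d$ losses, because $m$ such teams play $\binom m2\le md$ matches among themselves.

\begin{definition}[Tournament Rule]
A \emph{rule} $r$ maps each tournament $T$ to a distribution $(r_k(T))_k$ over teams, and $r_S:=\sum_{k\in S}r_k$. A \emph{Condorcet winner} is a team with no losses, and $r$ is \emph{Condorcet-consistent} if it selects such a team with probability one whenever there is one. It is \emph{monotone} if turning a loss of $k$ into a win never decreases $r_k$. It is \emph{top-cycle-consistent} if it always selects from the smallest nonempty set of teams who beat all teams outside the set.
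\end{definition}

\subsection{Priors and Manipulation}
\begin{definition}[Prior]
A \emph{prior} $p$ consists of numbers $p_{ij}=1-p_{ji}\in(0,1)$. Under $p$, matches are independent and $i$ beats $j$ with probability $p_{ij}$. For $\varepsilon\in[0,1/2)$, put $\delta:=1/2-\varepsilon$, and let $\Te$ be the set of priors on $[n]$ with all $p_{ij}\in[\delta,1-\delta]$.
\end{definition}

\begin{definition}[Collusion-Proof]\label{def:cp}
A \emph{manipulation} by $S\subseteq[n]$ fixes the results of any matches inside $S$, and \emph{throws} (loses on purpose) any set of matches between $S$ and outsiders. These choices may be random, and the remaining matches are then drawn independently from $p$. A rule is \emph{collusion-proof at $p$} if no manipulation by any $S$ raises $\E[r_S]$ above its value under $p$. It is \emph{$k$-SNM at $p$} if this holds for all $|S|\le k$ and all manipulations which throw no matches to outsiders.
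\end{definition}

Being $k$-SNM at $p$ is the notion of~\cite{DW21} with zero gain. Collusion-proofness is stronger than $n$-SNM.

\begin{definition}[Rule with Forecasts]
In a \emph{rule with forecasts}, each team $k$ first announces a row $q_k=(q_{kj})_{j\ne k}$ with entries in $[\delta,1-\delta]$. We do not require $q_{kj}+q_{jk}=1$. A rule $r^q$ is then applied to the tournament. The rule with forecasts is monotone or Condorcet-consistent if every $r^q$ is. It is \emph{collusion-proof at $p$} if, when outsiders announce their true rows of $p$, no coalition gains over truthful forecasts and honest play by any combination of forecasts and a manipulation.
\end{definition}

\section{Key Framework: Guarantees}\label{sec:framework}
For a function $f$ on tournaments and a matrix $q$, let $R_k^qf(T)$ be the expectation of $f$ when the matches of $k$ are redrawn independently, with $k$ beating $j$ with probability $q_{kj}$. This depends only on $T_{-k}$ and on the row $q_k$.

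\begin{definition}[Guarantee]
A rule $r$ \emph{guarantees} $g$ to team $k$ at $p$ if $R_k^qr_k(T)\ge g$ for every $T$ and every row $q_k\ge p_k$.
\end{definition}

If $r$ is monotone, it suffices to check $q_k=p_k$.

\begin{lemma}\label{lem:guarantee}
Let $\sum_kg_k=1$. If $r$ guarantees $g_k$ to each $k$ at $p$, then $r$ is collusion-proof at $p$. The same holds for a rule with forecasts, if $r^q$ guarantees $g_k$ to $k$ at $p$ whenever $q_k=p_k$.
\end{lemma}
\begin{proof}
Condition on the choices of a coalition $S$, and let $k\notin S$. The matches of $k$ are still independent of one another and of $T_{-k}$, and each is won with probability $p_{kj}$ or $1$. So $k$ wins with probability at least $g_k$, and $S$ wins with probability at most $\sum_{k\in S}g_k$. When everyone is honest, the same argument shows that $S$ wins with at least this probability.
\end{proof}

The next lemma is a partial converse, which we use for our lower bounds.

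\begin{lemma}\label{lem:constant}
A rule $r$ is $n$-SNM at $p$ if and only if, for every $k$, the function $R_k^pr_k$ is a constant $\pi_k$. If such a rule is Condorcet-consistent, then $\pi_k\le\min_jp_{kj}$.
\end{lemma}
\begin{proof}
If these functions are constant, fixing matches inside $S$ does not affect the winning probability of any outsider. Conversely, the coalition $[n]\setminus\{k\}$ can choose $T_{-k}$ freely, so $n$-SNM implies $R_k^pr_k\ge\E_p[r_k]$ everywhere. The left side has mean $\E_p[r_k]$ and $p$ has full support, so equality holds everywhere. Finally, if $j$ is the Condorcet winner of $T_{-k}$, then $k$ can be selected only when it beats $j$.
\end{proof}

\section{Warmup: Three Teams}\label{sec:three}
\begin{definition}[Moderately Transitive]
A prior is \emph{moderately transitive} if $p_{ij}>1/2$ and $p_{jk}>1/2$ imply $p_{ik}\ge\min(p_{ij},p_{jk})$.
\end{definition}

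\begin{theorem}\label{thm:three}
For $n=3$ the following are equivalent: (i) some Condorcet-consistent rule is $2$-SNM at $p$; (ii) some monotone, Condorcet-consistent rule is collusion-proof at $p$; (iii) $p$ is moderately transitive.
\end{theorem}
\begin{proof}
Index the teams modulo $3$. A Condorcet-consistent rule is given by two distributions: $\beta^+$ for the cycle in which each $k$ beats $k+1$, and $\beta^-$ for the reverse cycle. Every such rule is monotone, since a team with a loss either has probability zero or lies on a cycle, where one more win makes it undefeated. Also $2$-SNM and $3$-SNM coincide. So (i) and (ii) are equivalent by Lemmas~\ref{lem:guarantee} and~\ref{lem:constant}.

Each of the two values of $T_{-k}$ is compatible with one cycle. Hence $R_k^pr_k$ is constant exactly when
\[
p_{k-1,k}\,p_{k,k+1}\,\beta_k^+=p_{k,k-1}\,p_{k+1,k}\,\beta^-_k .
\]
Write this as $\beta_k^-=\omega_k\beta_k^+$. It has a solution in distributions unless all $\omega_k>1$ or all $\omega_k<1$. The sign of $\omega_k-1$ is that of
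\[
\mu_k:=p_{k-1,k}+p_{k,k+1}-1 .
\]
If all $\mu_k>0$, then two of the numbers $p_{k,k+1}$ exceed $1/2$, say $p_{12}$ and $p_{23}$. The inequalities $\mu_1,\mu_3>0$ then say that $p_{13}<\min(p_{12},p_{23})$, which violates (iii). The case where all $\mu_k<0$ is symmetric. Conversely, a violation of (iii) gives all three $\mu_k$ the same strict sign.
\end{proof}

\section{Recursive Rules with Appeals}\label{sec:appeals}
We call a nonempty set $A\subseteq[n]$ a \emph{field}. Our rules recurse on a random part of the field.

\begin{definition}[Fair Split]
A \emph{split} of a field $A$ is a random nonempty proper subset $X\subset A$, drawn without looking at the tournament. Put $F_{ij}:=\Pr[i\in X,\ j\notin X]$. The split is \emph{fair} for $p$ if
\[
F_{ij}=p_{ij}(F_{ij}+F_{ji})\qquad\text{for all distinct }i,j\in A .
\]
A prior is \emph{splittable} if every field with at least two teams has a fair split.
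\end{definition}

In an \emph{elimination-by-aspects} prior, each team $i$ has a finite set $\Gamma_i$ of aspects, and no $\Gamma_i$ contains another. Aspects have positive weights $w$, and
\[
p_{ij}=\frac{w(\Gamma_i\setminus\Gamma_j)}{w(\Gamma_i\setminus\Gamma_j)+w(\Gamma_j\setminus\Gamma_i)} .
\]
Every such prior is splittable. Among the aspects held by some but not all teams of $A$, draw one in proportion to its weight, and let $X$ be its holders in $A$. Then $F_{ij}$ is proportional to $w(\Gamma_i\setminus\Gamma_j)$. Bradley--Terry priors are the case where each team has a single private aspect.

\begin{definition}[Split and Appeal]\label{def:SA}
Fix a fair split of each field with at least two teams. Call a pair $\{i,j\}\subseteq A$ \emph{appealable} if $i$ or $j$ beats every team of $A\setminus\{i,j\}$. The rule $r^A$ selects the only team if $|A|=1$. Otherwise:
\begin{enumerate}
\item Draw the split $X$ of $A$, and run $r^X$ to get a provisional champion $i$.
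\item If some $j\in A\setminus X$ beats $i$ and $\{i,j\}$ is appealable, then $j$ \emph{appeals}. Draw a fresh split $X'$ of $A$, conditioned on $j\in X'$ and $i\notin X'$, and run $r^{X'}$ with fresh randomness. If that run selects $j$, select $j$.
\item In all other cases, select $i$.
\end{enumerate}
If every split omits exactly one team, we also allow the \emph{open} version of the rule, in which all pairs are appealable.
\end{definition}

At most one team can appeal. This is clear in the open version. Otherwise, an appellant is either the Condorcet winner of $A$ or the only team in $A$ who beats $i$, and two teams who both beat $i$ cannot both be of these kinds. The conditioning in Step 2 is legitimate, because $F_{ij}>0$ implies $F_{ji}>0$.

\begin{theorem}\label{thm:split}
For every splittable prior $p$, Split and Appeal (in either version) is Condorcet-consistent and collusion-proof at $p$. In particular, this holds for every elimination-by-aspects prior.
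\end{theorem}
\begin{proof}
We use induction on $|A|$. Suppose that $j$ is the Condorcet winner of $A$. If $j\in X$, it is the provisional champion and no one can appeal. If $j\notin X$, it appeals and wins the run on $X'$. So the rule is Condorcet-consistent.

Next we claim that
\begin{equation}\label{eq:bets}
r_i^A(T)=\pi_i^A+\sum_{j\in A\setminus\{i\}}(x_{ij}-p_{ij})\,\psi_{ij}^A(T),
\end{equation}
where $\pi^A$ is a fixed distribution on $A$, and each $\psi^A_{ij}$ is nonnegative and does not depend on $x_{ij}$. This is trivial if $|A|=1$. Otherwise let
\[
\alpha_{ij}(T):=\E\big[r_i^X(T)\ \big|\ i\in X,\ j\notin X\big],
\]
with $\alpha_{ij}:=0$ if $F_{ij}=0$. Let $e_{ij}=e_{ji}$ be the indicator that $\{i,j\}$ is appealable. None of $\alpha_{ij},\alpha_{ji},e_{ij}$ depends on $x_{ij}$.

The probability that $i$ is the provisional champion and loses the title to $j$ is $F_{ij}\alpha_{ij}\cdot x_{ji}e_{ij}\cdot\alpha_{ji}$. Therefore, with $r_i^X:=0$ for $i\notin X$,
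\begin{equation}\label{eq:rec}
r_i^A=\E_X[r_i^X]+\sum_{j\ne i}e_{ij}\alpha_{ij}\alpha_{ji}\,(x_{ij}F_{ji}-x_{ji}F_{ij}).
\end{equation}
Because the split is fair, $x_{ij}F_{ji}-x_{ji}F_{ij}=(F_{ij}+F_{ji})(x_{ij}-p_{ij})$. The inductive hypothesis now gives~\eqref{eq:bets}, with $\pi^A=\E_X[\pi^X]$.

Take $A=[n]$. For any row $q_i\ge p_i$, Equation~\eqref{eq:bets} gives
\[
R_i^qr_i^A=\pi_i^A+\sum_{j\ne i}(q_{ij}-p_{ij})\,R_i^q\psi^A_{ij}\ \ge\ \pi^A_i .
\]
Lemma~\ref{lem:guarantee} completes the proof.
\end{proof}

The recursion $\pi^A=\E_X[\pi^X]$ shows that appeals do not change anyone's overall chance. For a Bradley--Terry prior and the split by aspects, team $i$ wins with probability $s_i/\sum_js_j$. Bradley--Terry priors also have a second fair split, which gives a rule with stronger properties.

\begin{definition}[Leave One Out]
Given strengths $s_i>0$, split each field $A$ by omitting one team $j$, chosen with probability $\theta_j$ proportional to $1/s_j$. \emph{Leave One Out} is the open version of Split and Appeal for these splits.
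\end{definition}

\begin{theorem}\label{thm:BT}
For every $n$ and every Bradley--Terry prior $p$, Leave One Out is monotone, top-cycle-consistent, and collusion-proof at $p$.
\end{theorem}
\begin{proof}
Here $F_{ij}=\theta_j$, and $\theta_j/(\theta_i+\theta_j)=s_i/(s_i+s_j)$. So the split is fair, and Theorem~\ref{thm:split} applies. Writing $A-j$ for $A\setminus\{j\}$, Equation~\eqref{eq:rec} becomes
\[
r_i^A=\sum_{j\in A-i}r_i^{A-j}\Big[\theta_j\big(1-x_{ji}\,r_j^{A-i}\big)+\theta_i\,x_{ij}\,r_j^{A-i}\Big].
\]
The quantity $r_j^{A-i}\in[0,1]$ does not depend on any match of $i$. So each bracket is nonnegative, and is nondecreasing in the results of $i$. By induction the same is true of $r_i^{A-j}$, which proves monotonicity.

Let $U$ be the top cycle of $A$, and let $i\in A\setminus U$. If $|U|=1$, then $r^A_i=0$ by Condorcet-consistency. Otherwise, for every $j\ne i$, the set $U\setminus\{j\}$ is nonempty and beats the rest of $A-j$. So $i$ is outside the top cycle of $A-j$, and $r_i^{A-j}=0$ by induction. The displayed formula gives $r_i^A=0$.
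\end{proof}

For three teams, splittability is also necessary. The proof is in Appendix~\ref{app:appeals}.

\begin{proposition}\label{prop:threesplit}
A prior on three teams is splittable if and only if it is moderately transitive.
\end{proposition}

\section{Large Tournaments with Arbitrary Priors}\label{sec:large}
We now consider all of $\Te$. A rule which ignores the teams' beliefs cannot succeed, however large $n$ is. The proof is in Appendix~\ref{app:large}.

\begin{proposition}\label{prop:needforecast}
For $n\ge3$ and $\varepsilon\in(0,1/2)$, no Condorcet-consistent rule (without forecasts) is $2$-SNM at every $p\in\Te$.
\end{proposition}

\begin{theorem}\label{thm:forecast}
Let $n\ge3$ and $\delta=1/2-\varepsilon\ge2400\ln n/n$. There is a monotone, Condorcet-consistent rule with forecasts which is collusion-proof at every $p\in\Te$. Whatever the other teams announce, a truthful team $k$ is guaranteed
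\[
g_k(p_k):=\frac1n+\frac1{4n^2}\sum_{j\ne k}\Big(p_{kj}-\frac12\Big).
\]
\end{theorem}

Throughout the proof we fix forecasts $q$, abbreviate $R_k:=R_k^q$, and set
\[
\kappa:=\frac1{4n^2},\qquad\rho:=\frac1{100},\qquad\xi:=n^{-8}.
\]
The hypothesis implies $n>10^4$ and $1/\delta\le n/2400$. If $d$ counts the losses in at least $n-2$ independent matches, each lost with probability at least $\delta$, then
\begin{equation}\label{eq:rare}
\Pr[d=0]\le\E[\rho^d]\le\big(1-(1-\rho)\delta\big)^{n-2}\le e^{-n\delta/2}\le\xi .
\end{equation}

\subsection{A Linear Rule}
We begin with a rule which is not Condorcet-consistent. Define
\[
\Delta_{kj}:=q_{kj}+q_{jk}-1,\qquad m_{kj}:=q_{kj}-\Delta_{kj}/2,\qquad \Delta_k:=\sum_{j\ne k}|\Delta_{kj}|,\qquad\bar\Delta:=\frac1n\sum_k\Delta_k .
\]
Thus $\Delta_{kj}$ measures the disagreement between $k$ and $j$, and $m\in\Te$ is the prior midway between the forecasts. Let
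\[
b_k:=\frac1n+\kappa\sum_{j\ne k}\Big[\Big(x_{kj}-\frac12\Big)+\frac{\operatorname{sgn}\Delta_{kj}}2\,(x_{kj}-m_{kj})\Big]+\frac\kappa4(\bar\Delta-\Delta_k).
\]
The bracket is antisymmetric in $k$ and $j$, so $\sum_kb_k=1$. The function $b_k$ depends only on the matches of $k$, and each win raises it by at least $\kappa/2$. Since $|b_k-1/n|\le5\kappa n/4$, it lies in $[\frac1{2n},\frac3{2n}]$. Finally,
\begin{equation}\label{eq:surplus}
R_kb_k=g_k(q_k)+\kappa\bar\Delta/4 .
\end{equation}
The last term is the surplus created by disagreement.

\subsection{Adding Condorcet-Consistency}
\begin{lemma}\label{lem:approx}
There is a Condorcet-consistent rule $\tilde r$ such that, for every team $k$:
\begin{enumerate}
\item[(a)] $\tilde r_k\ge1/(4n)$ on tournaments with no Condorcet winner;
\item[(b)] turning a loss of $k$ into a win raises $\tilde r_k$ by at least $\kappa/4$, if neither tournament has a Condorcet winner;
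\item[(c)] $|R_k\tilde r_k-R_kb_k|\le2n\xi$ everywhere;
\item[(d)] $\E_p|\tilde r_k-b_k|\le3n\xi$ for every $p\in\Te$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma_{kj}\in[\frac1{2n},\frac3{2n}]$ be the mean of $b_k$ under the row $q_k$, conditioned on $k$ losing to $j$. We let $j$ pay $k$ the (possibly negative) amount
\[
\tau_{kj}:=\gamma_{kj}\,\rho^{\,d_{j\setminus k}}\Big(\frac{x_{kj}}{q_{kj}}-1\Big).
\]
This is a fair bet according to the forecast of $k$, and it is large only when $j$ has few other losses. Put
\[
L_k:=b_k+\sum_{j\ne k}\tau_{kj},\qquad O_k:=-\sum_{j\ne k}\tau_{jk}.
\]
If there is a Condorcet winner, $\tilde r$ selects it. Otherwise $\tilde r_k:=L_k+O_k$. These numbers sum to one, and (a) will show that they are nonnegative.

We first estimate $O_k$. Suppose $k$ has $d$ losses. Each win contributes between $\rho^d/(2n)$ and $3\rho^d/(2n)$ to $O_k$. Each loss contributes between $-3\rho^{d-1}/(2n\delta)$ and $0$. So
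\[
\rho^d\Big(\frac{n-1-d}{2n}-\frac{150\,d}{n\delta}\Big)\le O_k\le\frac32\rho^d ,
\]
and in particular $|O_k|\le n\rho^d$. If $d>n\delta/1200$, then $\rho^d\le e^{-4d}\le\xi$. Hence
\begin{equation}\label{eq:own}
O_k\ge\rho^d/8\quad\text{if }d\le n\delta/1200,\qquad\qquad|O_k|\le n\xi\quad\text{otherwise.}
\end{equation}

\emph{(a)} The term $\tau_{kj}$ is negative only if $j$ beats $k$, and then $d_{j\setminus k}=d_j\ge1$. At most $2d+1$ teams have $d$ losses, so the negative terms total at most $\frac3{2n}\sum_{d\ge1}(2d+1)\rho^d\le0.06/n$ in absolute value. Thus $\tilde r_k\ge0.44/n-n\xi\ge1/(4n)$.

\emph{(b)} The change affects no $d_{j\setminus k}$, so $L_k$ rises by at least $\kappa/2$. Suppose $k$ goes from $d$ losses to $d-1$. If $d-1\le n\delta/1200$, then $O_k$ does not fall, since $\rho^{d-1}/8\ge\frac32\rho^d$. Otherwise it falls by at most $2n\xi\le\kappa/4$, by~\eqref{eq:own}.

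\emph{(c)} Let $W$, $W'$ and $W''$ be the indicators that the Condorcet winner is $k$, is another team, and does not exist. Then
\[
\tilde r_k=L_k+(1-L_k)W-L_kW'+O_kW''.
\]
Since $d_{j\setminus k}$ depends only on $T_{-k}$, we have $R_kL_k=R_kb_k$.

Next, $W'=1$ exactly when $T_{-k}$ has a Condorcet winner $i$ and $k$ loses to $i$. Conditioned on this loss, $b_k$ has mean $\gamma_{ki}$, the term $\tau_{ki}$ equals $-\gamma_{ki}$, and every other $\tau_{kj}$ has mean zero. So $R_k[L_kW']=0$.

Finally, $|1-L_k|\le n$ and $|O_k|\le n\rho^{d_k}$. By~\eqref{eq:rare}, each of the two remaining terms contributes at most $n\xi$.

\emph{(d)} We have $|\tilde r_k-b_k|\le(1-W'')+\sum_j|\tau_{kj}|+|O_k|$, and $|\tau_{kj}|\le\rho^{d_{j\setminus k}}$. By~\eqref{eq:rare}, each of the three parts has mean at most $n\xi$.
\end{proof}

\subsection{Removing the Error}
The errors in Lemma~\ref{lem:approx}(c) depend on $T_{-k}$, so a coalition could exploit them. The next lemma replaces them by a single constant, without touching tournaments which have a Condorcet winner. We write $\|\cdot\|$ for the maximum absolute value over teams and tournaments.

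\begin{lemma}\label{lem:absorb}
Let $t=(t_k)_k$, where $t_k$ is a real function of $T_{-k}$. There are functions $z_k$ on tournaments and a number $\lambda$ such that $\sum_kz_k=0$, every $z_k$ vanishes on tournaments with a Condorcet winner, $\|z\|\le n^2\|t\|$, and
\[
R_kz_k=t_k-\lambda\qquad\text{for all }k .
\]
\end{lemma}
\begin{proof}
It suffices to find $z'$ and $\lambda'$ satisfying the first two conditions, with
\begin{equation}\label{eq:half}
\|z'\|\le9n\|t\|/\delta,\qquad|t_k-\lambda'-R_kz'_k|\le\|t\|/2 .
\end{equation}
Indeed, the residual $t_k-\lambda'-R_kz_k'$ is again a function of $T_{-k}$, so we may repeat the construction and sum the results. The construction below has $|\lambda'|\le\|t\|$, so both series converge, and $\|z\|\le18n\|t\|/\delta\le n^2\|t\|$.

First ignore Condorcet winners. Let $u_0:=\sum_kt_k$ and $u_k:=R_ku_{k-1}$. Then $u_k$ depends on no match of teams $1,\dots,k$, so $u_n$ is a constant. Set
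\[
\lambda':=u_n/n,\qquad y_k:=t_k-\lambda'-(u_{k-1}-u_k).
\]
The sum of the $y_k$ telescopes to zero. Also $R_ky_k=t_k-\lambda'$, and $\|y\|\le Y:=3n\|t\|$.

We must now set these functions to zero when there is a Condorcet winner. If $T_{-k}$ has a Condorcet winner $i$, define the \emph{fee}
\[
f_k(T_{-k}):=R_k[y_kx_{ik}]/q_{ki},\qquad\text{so that }|f_k|\le Y/\delta .
\]
On tournaments with a Condorcet winner, let $z':=0$. On the others, start from $y$, and let each team whose only loss is to some team $k$ pay $f_k$ to $k$. Then $\sum_kz'_k=0$. A team pays at most one fee and receives at most one, so $\|z'\|\le3Y/\delta$.

Let $w_k:=x_{ki}(y_k+f_k)$ if $T_{-k}$ has a Condorcet winner $i$, and $w_k:=y_k$ otherwise. The fee was chosen so that $R_kw_k=R_ky_k$. Moreover, $z'_k=w_k$ whenever $k$ has at least two losses, and $|z_k'-w_k|\le2Y/\delta$ always. By~\eqref{eq:rare} and a union bound, $k$ has at most one loss with probability at most $n\xi$ under $q_k$. So
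\[
|R_kz_k'-(t_k-\lambda')|\le2n\xi Y/\delta\le\|t\|/2,
\]
which proves~\eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
Apply Lemma~\ref{lem:absorb} to $t_k:=R_kb_k-R_k\tilde r_k$, and define $r^q:=\tilde r+z$. By Lemma~\ref{lem:approx}(c), $\|z\|\le2n^{-5}$. By Lemma~\ref{lem:approx}(a), $r^q$ is a rule, and it is Condorcet-consistent.

For monotonicity, turn a loss of $k$ into a win. If the first tournament has a Condorcet winner, then $r^q_k$ was zero. If only the second has one, that winner is $k$. If neither has one, we use Lemma~\ref{lem:approx}(b) and $2\|z\|\le\kappa/4$.

Let $h_k:=r^q_k-b_k$. By construction and Lemma~\ref{lem:approx}(d),
\[
\sum_kh_k=0,\qquad R_kh_k=-\lambda,\qquad\E_p|h_k|\le3n^{-5}\ \text{ for all }p\in\Te .
\]
It remains to show that the surplus in~\eqref{eq:surplus} covers $\lambda$. Let $m^{(k)}\in\Te$ be the prior which agrees with $q_k$ on the matches of $k$, and with $m$ elsewhere. Then $\E_{m^{(k)}}[h_k]=-\lambda$.

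We pass from $m$ to $m^{(k)}$ one match at a time, staying inside $\Te$. Changing one match probability by $\zeta$ multiplies the probability of each tournament by a factor within $1\pm|\zeta|/\delta$. So it changes the mean of $h_k$ by at most $3n^{-5}|\zeta|/\delta$. The values of $|\zeta|$ sum to $\Delta_k/2$. Since $\sum_k\E_m[h_k]=0$,
\[
\lambda=\frac1n\sum_k\big(\E_m[h_k]-\E_{m^{(k)}}[h_k]\big)\le\frac{3n^{-5}}{2\delta}\,\bar\Delta\le\frac{\kappa\bar\Delta}4 .
\]
Together with~\eqref{eq:surplus}, this gives $R_kr_k^q\ge g_k(q_k)$ for every $k$ and all forecasts $q$.

Now let $p\in\Te$ be the true prior. By monotonicity, a team which announces $q_k=p_k$ is guaranteed $g_k(p_k)$. These guarantees sum to one, because $p_{kj}+p_{jk}=1$. Lemma~\ref{lem:guarantee} completes the proof.
\end{proof}

\subsection{The Threshold}
If a rule with forecasts is collusion-proof at $p$, then $r^p$ is $n$-SNM at $p$. So part (a) below shows that Theorem~\ref{thm:forecast} is optimal up to its constant. Part (b) identifies the constant for the weaker goal of an $n$-SNM rule tailored to the prior. We do not claim that the rule in (b) is monotone or resists thrown matches.

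\begin{theorem}\label{thm:sharp}
For all sufficiently large $n$:
\begin{enumerate}
\item[(a)] If $0<\delta\le(\ln n-2\ln\ln n)/n$, then for some $p\in\Te$ no Condorcet-consistent rule is $n$-SNM at $p$.
\item[(b)] If $\delta\ge(\ln n+\ln\ln n)/n$, then for every $p\in\Te$ some Condorcet-consistent rule is $n$-SNM at $p$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Let $p_{12}=\delta$, and let $p_{1j}=1-\delta$ and $p_{2j}=\delta$ for all $j\ge3$. Let the other matches be fair coins. Under a Condorcet-consistent $n$-SNM rule, Lemma~\ref{lem:constant} shows that teams $1$ and $2$ each win with probability at most $\delta$. If they fix their match so that $1$ wins it, then $1$ is undefeated with probability $(1-\delta)^{n-2}$. Hence $(1-\delta)^{n-2}\le2\delta$. But in the stated range the left side is at least $(1-o(1))\ln^2n/n$, and the right side is at most $2\ln n/n$.
\end{proof}

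The proof of (b) is in Appendix~\ref{app:large}.

\section{Conclusion and Open Problems}\label{sec:conclusion}
When matches are independent and manipulations are chosen in advance, Condorcet-consistency is compatible with exact resistance to all coalitions in two broad regimes. One is a known splittable prior, with any number of teams. The other is an unknown prior whose upset probabilities exceed a constant times $\ln n/n$, if teams submit forecasts.

The main question we leave open is whether every moderately transitive prior admits a Condorcet-consistent collusion-proof rule. By Theorem~\ref{thm:three}, a positive answer would characterize the priors for which such a rule exists on every field. We also do not know whether monotonicity can be achieved for every splittable prior.

For large tournaments, it would be interesting to find a simple, efficient rule with forecasts, or one which meets a stronger fairness requirement such as top-cycle-consistency. Finally, all of our arguments use independence, and correlated matches remain open here as in~\cite{DW21}.

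\appendix
\section{Omitted Proofs}
\subsection{Omitted Proofs from Section~\ref{sec:appeals}}\label{app:appeals}
\begin{proof}[Proof of Proposition~\ref{prop:threesplit}]
Splittable priors are moderately transitive by Theorems~\ref{thm:split} and~\ref{thm:three}. Conversely, let $p$ be moderately transitive. A field $\{i,j\}$ has the fair split which is $\{i\}$ with probability $p_{ij}$ and $\{j\}$ otherwise. It remains to split $[3]$.

By the proof of Theorem~\ref{thm:three}, there is a distribution $w$ with $\sum_kw_k\mu_k=0$. The three numbers $(2p_{k,k+1}-1)(w_k+w_{k+1})$ sum to $2\sum_kw_k\mu_k=0$. So there are $y_1,y_2,y_3$ with
\[
y_i-y_j=(2p_{ij}-1)(w_i+w_j)\qquad\text{for all }i\ne j .
\]
The intervals $[y_k-w_k,\,y_k+w_k]$ meet pairwise, so they share a point. After a translation we may assume $|y_k|\le w_k$ for all $k$. Let $X=\{k\}$ with probability $(w_k+y_k)/2$, and $X=[3]\setminus\{k\}$ with probability $(w_k-y_k)/2$. Then
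\[
F_{ij}=\tfrac12(w_i+y_i+w_j-y_j)=p_{ij}(w_i+w_j),
\]
so the split is fair.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:large}}\label{app:large}
\begin{proof}[Proof of Proposition~\ref{prop:needforecast}]
Suppose $r$ is such a rule, and let $S=\{i,j\}$. Neither way of fixing the match helps $S$, and honest play is a strict mixture of the two. So $\E_p[r_S\mid x_{ij}=1]=\E_p[r_S\mid x_{ij}=0]$ for all $p\in\Te$. Both sides are polynomials in the other match probabilities, and they agree on a box with nonempty interior. They therefore agree at all $0/1$ points, so reversing the match between $i$ and $j$ never changes $r_S$.

Now take a tournament in which three teams form a cycle and beat everyone else. Any two of the three can create a Condorcet winner among themselves by reversing their match. So each of the three pairs has total probability one, which is impossible.
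\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
The class $\Te$ grows as $\delta$ decreases, so we may assume that $\Lambda:=n\delta$ equals $\ln n+\ln\ln n$. Put
\[
D:=\lfloor\Lambda\rfloor-1,\qquad\nu:=(n-2-D)\delta=\Lambda-o(1)\ge D .
\]
Let $\eta_d:=2\,d!/\nu^d$ for $0\le d\le D$, and $\eta_d:=0$ for $d>D$. This sequence is nonincreasing.

Let $a_{ij}:=\prod_{l\ne i,j}p_{il}\le(1-\delta)^{n-2}=o(\delta)$, and define
\[
u_{ij}:=\frac{(1-a_{ij})p_{ij}-a_{ji}p_{ji}}{n\,(1-a_{ij}-a_{ji})} .
\]
For large $n$ we have $0\le u_{ij}\le2/n$. Direct substitution gives
\begin{equation}\label{eq:fees}
(1-a_{ji})u_{ij}+a_{ji}u_{ji}=p_{ij}/n .
\end{equation}
Define the symmetric stake
\[
\psi_{ij}:=\frac{\eta_{d_{i\setminus j}}}{n\,p_{ji}}+\frac{\eta_{d_{j\setminus i}}}{n\,p_{ij}}\qquad\text{if }d_{i\setminus j}\ge1\text{ and }d_{j\setminus i}\ge1,
\]
and $\psi_{ij}:=0$ otherwise. It does not depend on $x_{ij}$.

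The rule selects the Condorcet winner if there is one. Otherwise, each team $k$ receives
\[
\frac1n+\sum_{j\ne k}(x_{kj}-p_{kj})\psi_{kj},
\]
and then each team $i$ whose only loss is to some team $j$ pays $j$ the fee $u_{ij}/p_{ji}$. These amounts sum to one.

\medskip\noindent\textbf{The amounts are nonnegative.} Suppose there is no Condorcet winner, and $k$ has $d\ge1$ losses. Consider the first summand of each $\psi_{kj}$. At most one team has $k$ as its only loss, so $k$ gains $\eta_d/n$ from at least $n-2-d$ of its wins. Each loss costs $k$ at most $\eta_{d-1}/(n\delta)$. For $d=1$ this stake is zero, and the same bound covers the fee instead. The second summand costs $k$ at most $\eta_{d_j}/n$ for each $j$ who beats $k$, where $d_j\ge1$. Hence
\[
n\,r_k\ge1+\Big[\max(n-2-d,0)\,\eta_d-\frac{d\,\eta_{d-1}}\delta\Big]-\sum_{e=1}^D(2e+1)\eta_e .
\]
For $d\le D$ the bracket is nonnegative, as $n-2-d\ge\nu/\delta$ and $\nu\eta_d=d\eta_{d-1}$. For $d>D+1$ it is zero. For $d=D+1$ it is at least $-n\eta_D$, and Stirling's formula gives
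\[
n\eta_D\le2n\,D!/D^D=O\big(n\sqrt\Lambda\,e^{-\Lambda}\big)=o(1).
\]
The last sum is at most $3\eta_1+5\eta_2+(D+1)^2\eta_3=O(1/\Lambda)$. So $r_k\ge0$ for large $n$.

\medskip\noindent\textbf{The rule is $n$-SNM.} Fix $T_{-k}$. We first show that the bets contribute zero to $R_k^pr_k$. All stakes of $k$ vanish when $k$ is undefeated. So if $T_{-k}$ has no Condorcet winner, the bets contribute the mean of $\sum_j(x_{kj}-p_{kj})\psi_{kj}$, which is zero. If $T_{-k}$ has a Condorcet winner $i$, then $\psi_{ki}=0$. The bets then contribute the mean of $x_{ki}\sum_{j\ne i}(x_{kj}-p_{kj})\psi_{kj}$, which is again zero.

Let $c_k:=\prod_{j\ne k}p_{kj}$. The only loss of $k$ is to $j$ with probability $a_{kj}p_{jk}$. So if $T_{-k}$ has no Condorcet winner,
\[
R_k^pr_k=\frac1n+c_k\Big(1-\frac1n\Big)-\sum_{j\ne k}a_{kj}u_{kj}.
\]
If $T_{-k}$ has a Condorcet winner $i$, this expression changes in three ways. Team $k$ forfeits its $1/n$ when it loses to $i$. It never pays a fee to $i$. And it collects the fee $u_{ik}/p_{ki}$ when it beats $i$ without being undefeated, which has probability $p_{ki}(1-a_{ki})$. The total change is
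\[
-\frac{p_{ik}}n+a_{ki}u_{ki}+(1-a_{ki})u_{ik},
\]
which is zero by~\eqref{eq:fees}. So $R_k^pr_k$ is constant, and Lemma~\ref{lem:constant} completes the proof.
\end{proof}

\end{document}
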